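# Learning Convex Preferences from Noisy Comparisons at the Minimax Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexity is the standard qualitative assumption on a preference relation, but convex preferences have infinite VC dimension and are not covered by the usual learning guarantees. We determine how many pairwise comparisons are needed to learn such a preference on $[0,1]^d$, for every fixed $d\ge2$. Each answer may be wrong with an unknown, pair-dependent probability bounded away from $1/2$. To order all but an $\varepsilon$ fraction of pairs correctly, $\Theta(\varepsilon^{-(d+3)/2})$ random comparisons are necessary and sufficient. For adaptively chosen comparisons the number is $\Theta(\varepsilon^{-(d+1)/2})$. Both bounds are attained without logarithmic factors by polynomial-time algorithms. Their output is a finite maximum of monotone responses to affine probes, and hence is again a convex preference. The upper bounds need no continuity, whereas the lower bounds hold for noiseless answers and smooth concave utilities. The main tool is a small partition, computed from one max-affine estimate of a contour set, that resolves all nearby convex sets simultaneously and more accurately than the estimate itself.

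## 1 Introduction

Pairwise comparisons are a basic source of data in preference learning and experimental economics. When the alternatives are vectors of attributes, the classical structural assumption is that mixtures are not penalized: the set of alternatives at least as good as a given one is convex. In terms of a cost function $f$, this says that $f$ is quasiconvex,
$$
f(\alpha x+(1-\alpha)x')\le\max\{f(x),f(x')\},\qquad \alpha\in[0,1].
$$

Chambers, Echenique and Lambert [8] studied the recovery of a preference from noisy comparisons of random pairs. They proved consistency in great generality and bounded the sample size in terms of the VC dimension. For convex preferences that dimension is infinite when $d\ge2$, because points in convex position can be ranked arbitrarily. This leaves two questions. How many comparisons does convexity alone require? Can an efficient algorithm manage with that number when the answers are noisy?

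This paper answers both questions for bounded (Massart) noise. Table 1 shows the results. We know of no earlier rate for this class.

**Table 1.** Comparisons needed for error $\varepsilon$, with the dimension and noise margin fixed. The upper bounds are attained in polynomial time.

| Preference class | Answers | Random pairs | Adaptive pairs |
|---|---|---|---|
| Convex | Bounded noise | $\Theta(\varepsilon^{-(d+3)/2})$ | $\Theta(\varepsilon^{-(d+1)/2})$ |
| Smooth, monotone, concave utility | Noiseless | $\Theta(\varepsilon^{-(d+3)/2})$ | $\Theta(\varepsilon^{-(d+1)/2})$ |

The form of our output comes from the approximation theory of Park and Kim [18]. They treat a quasiconvex function through finitely many affine probes with monotone responses, using the gap between two levels to create a separation margin. They also show that tangent-plane approximation gives finer control whenever a convex latent function can be recovered. Their paper does not consider learning from comparisons, but the viewpoint suits it, since comparisons are invariant under increasing transformations.

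We work one level at a time, with a max-affine estimate of the gauge of a contour set. Suppose that this estimate has error $\delta$. Its tangent planes determine a partition into $O(\delta^{-(d-1)/2})$ cells that resolves *every* convex set at distance $O(\delta)$ to a small fraction of $\delta$. Comparisons with points between two estimated levels then isolate a thin shell around the contour. A semidefinite program sorts the cells of the shell, and a linear program fits new probes. Each round halves the error.

The paper contributes three results.

- A polynomial-time learner with expected error $O(n^{-2/(d+3)})$ from $n$ random noisy comparisons, whose output is a convex preference.
- An adaptive version that needs $O(\varepsilon^{-(d+1)/2})$ comparisons.
- Matching lower bounds, which also show that assuming a concave utility does not improve either rate.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 describes the output class and how it is fitted. Section 5 states the theorems. Section 6 constructs the partition, Sections 7 and 8 prove the upper and lower bounds, and Section 9 concludes.

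## 2 Related Work

### 2.1 Learning Preferences

The statistical model is that of [8], specialized to uniform pairs and a uniform noise margin. Ge, Juba and Vorobeychik [12] study passive and active learning from comparisons for linear utilities. Beigman and Vohra [3] study learning from observed demand, which is a different form of feedback.

### 2.2 Noisy Sorting and Localization

For finitely many unstructured items the problem is noisy sorting [5]. Mao, Weed and Rigollet [15] showed that $m$ items require order $m/\varepsilon$ random comparisons. They also gave an efficient multistage algorithm, optimal up to logarithms, for the case in which all pairs have the same error probability. Treating the $\varepsilon^{-d}$ cubes of a uniform grid as unrelated items would therefore cost $\varepsilon^{-(d+1)}$ comparisons.

The idea of working in a shrinking band comes from that algorithm and from margin-based learning of halfspaces [1]. The max-norm relaxation and its generalization bound are due to Srebro and Shraibman [19]. A related relaxation was applied to permutations in [13], and ranking by estimated wins is analyzed in [9].

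### 2.3 Shape-Constrained Estimation and Convex Geometry

Mukherjee, Patra, Johnson and Morita [17] estimate a quasiconvex function from noisy *values*. Their least squares estimator is minimax for $d\ge4$ and is computed by mixed-integer programming. Kur and Putterman [14] give polynomial-time estimators for convex regression that are minimax up to logarithms. Castro and Nowak [7] determine active learning rates for a single smooth boundary.

The entropy bounds for convex sets [6, 10], combined with standard arguments for bounded noise [16], lead to our passive rate by exhaustive search. The difficulty addressed here is to reach that rate in polynomial time. Our partition uses the dyadic counting argument of Birman and Solomyak [4], and its layers resemble economic cap coverings [2]. The linear program in Section 4 is a nested version of a known method for fitting support functions [11].

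## 3 Preliminaries

### 3.1 Notation

Fix $d\ge2$, and put $k=d-1$, $K=[0,1]^d$ and $B=[-1,1]^d$. Lebesgue measure is written $|\cdot|$, and $\triangle$ denotes symmetric difference. Constants in $\lesssim$ and $\asymp$ depend only on $d$ unless stated otherwise.

Polytopes are convex. A *polyhedral set* is a finite Boolean combination of halfspaces. In fixed dimension, Boolean operations on polyhedral sets and computation of their volumes take polynomial time. The degree of every polynomial running time below depends on $d$.

### 3.2 Convex preferences and comparisons

**Definition 3.1 (Preference class).** Let $\mathcal F$ be the set of quasiconvex $f:K\to\mathbb R$ with $|\{f=c\}|=0$ for every $c$. The point $x$ is preferred to $x'$ when $f(x)<f(x')$. Write
$$
S_f(x,x')=\operatorname{sign}\bigl(f(x')-f(x)\bigr),\qquad
\operatorname{err}(g,f)=\bigl|\{(x,x')\in K^2:S_g\ne S_f\}\bigr|.
$$
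Thus ties of an estimate $g$ count as errors.

**Definition 3.2 (Noisy comparisons).** Fix a known $\lambda\in(0,1]$. A comparison of $(x,x')$ returns an independent answer $Y\in\{-1,1\}$ with mean $\eta(x,x')$. The measurable function $\eta$ is unknown, and satisfies only
$$
\eta S_f\ge\lambda\quad\text{wherever }S_f\ne0 .
$$
In the *passive* model the pairs are independent and uniform on $K^2$. In the *active* model the learner chooses them sequentially.

The *rank* of $x$ is $r(x)=|\{x':f(x')\le f(x)\}|$. It is a nondecreasing function of $f(x)$ and is uniformly distributed on $[0,1]$. Hence $S_r=S_f$ almost everywhere, and the *contour sets*
$$
C_t=\{x\in K:r(x)\le t\}
$$
are nested and convex, with $|C_t|=t$ for $t\in[0,1]$. Also $C_t=\emptyset$ for $t<0$ and $C_t=K$ for $t\ge1$.

**Lemma 3.3 (Rank error).** For measurable $g$, $\operatorname{err}(g,f)\le8\|g-r\|_{L^1(K)}$.

*Proof.* Put $e=|g-r|$. If $S_g(x,x')\ne S_r(x,x')$, then $|r(x)-r(x')|\le2\max\{e(x),e(x')\}$. For fixed $x$, the set of $x'$ with $|r(x)-r(x')|\le2e(x)$ has measure at most $4e(x)$. Integrate and use symmetry. ∎

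### 3.3 Gauges

For a bounded convex set $C$ with $0$ in its interior, the gauge $\gamma_C(x)=\inf\{\rho>0:x\in\rho C\}$ is convex and positively homogeneous. If $B\subset C$, it is $1$-Lipschitz for $\|\cdot\|_\infty$.

Write $x\neq0$ as $x=\theta/z$, with $\theta\in\partial B$ and $z>0$. Then $dx=z^{-d-1}\,d\theta\,dz$. Points of $C$ satisfy $z\ge\gamma_C(\theta)$, and points outside $C$ satisfy $z\le\gamma_C(\theta)$. In particular, for convex sets $C,C'$ lying between two fixed positive multiples of $B$,
$$
|C\triangle C'|\asymp\|\gamma_C-\gamma_{C'}\|_{L^1(\partial B)}. \tag{3.1}
$$
Over each facet of $B$ the change of coordinates is projective, so it preserves polyhedral sets.

Fix a rational simplex $\sigma_0\supset B$. For a full-dimensional simplex $\sigma\subset K$, let $T_\sigma$ be an affine map of $\sigma$ onto $\sigma_0$. Note that $|\det T_\sigma|\ge1$.

**Lemma 3.4 (Normalization).**

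1. If $C\supset\sigma$ is convex and $|C|\le M|\sigma|$, then $B\subset T_\sigma C\subset DB$ for an integer $D=D(d,M)$.
2. A polytope $C$ of positive volume contains a simplex of volume $\gtrsim|C|$ spanned by vertices of $C$. A convex set $C\subset K$ with $|C|\ge\delta$ contains a simplex of volume $\gtrsim|C|$ with vertices on a fixed grid of mesh $\asymp\delta$.
3. If $B\subset A\subset DB$ and $C$ is convex with $|A\triangle C|<4^{-d}$, then $\frac12B\subset C\subset2DB$.

*Proof.* (1) The barycentric coordinates of a point of $C$ with respect to $\sigma$ are signed ratios of simplex volumes. They are therefore at most $M$ in absolute value.

(2) Take a simplex of maximal volume in the closure of $C$. For a polytope, its vertices can be chosen among those of $C$. Barycentric coordinates on $C$ are now bounded by $1$, so the simplex has volume $\gtrsim|C|$. If $C\subset K$ and $|C|\ge\delta$, all its heights are $\gtrsim\delta$. Shrink it by a factor $2$ about its centroid and round its vertices to a grid whose mesh is a small multiple of $\delta$. Rounding changes the barycentric coordinates by a small constant. The new simplex thus lies in the interior of $C$ and retains a fixed fraction of the volume.

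(3) If $x\in\frac12B\setminus C$, separation shows that $C$ misses half of $x+\frac12B\subset A$, a contradiction. If $x\in C\setminus2DB$, then $\frac34x+\frac18B\subset C\setminus A$. This cube has volume $4^{-d}$, again a contradiction. ∎

## 4 Finite-probe models

**Definition 4.1 (Finite-probe function).** Following [18], consider functions
$$
g(x)=\max_{1\le i\le N}\phi_i(a_i^\top x)
$$
with each $\phi_i$ nondecreasing. Their sublevel sets are intersections of halfspaces, so they are quasiconvex. Our $\phi_i$ will be step functions.

The next result converts arbitrary estimates of nested convex sets into nested polytopes, at the cost of a constant factor.

**Proposition 4.2 (Fitting probes).** There is $c_1=c_1(d)\ge1$ with the following property. Let $E_1\subset\dots\subset E_J\subset K$ be unknown convex sets with $|E_1|\ge\delta$ and $|E_J|\le2|E_1|$. Suppose we are given polyhedral sets $A_j\subset K$ with $|A_j\triangle E_j|\le\delta$, and rational weights $\omega_j\ge0$. Then we can compute polytopes $P_1\subset\dots\subset P_J\subset K$ such that
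$$
\sum_j\omega_j|P_j\triangle E_j|\le c_1\delta\sum_j\omega_j .
$$
The time is polynomial in $1/\delta$ and the input size. The output size is polynomial in $J$, $1/\delta$ and the size of the weights, regardless of the $A_j$.

*Proof.* Normalize $\sum_j\omega_j=1$. Run the following procedure for each of the polynomially many grid simplices $\sigma$ in Lemma 3.4(2). For at least one of them, $T=T_\sigma$ satisfies $B\subset TE_j\subset DB$ for all $j$, with $D=D(d)$. We analyze that run. Put $\delta'=\delta|\det T|\ge\delta$ and $\gamma_j=\gamma_{TE_j}$.

Define
$$
h_j(\theta)=\frac1D+\bigl|\{z\in[1/D,1]:\theta/z\notin TA_j\}\bigr|.
$$
The same formula with $E_j$ in place of $A_j$ gives $\gamma_j(\theta)$. Hence $\|h_j-\gamma_j\|_{L^1(\partial B)}\lesssim\delta'$.

Tile $\partial B$ by congruent cubes $Q$ of side $\asymp\delta$, with centers $\theta_Q$. Let $h_{jQ}$ be the mean of $h_j$ on $Q$, rounded to precision $\delta$. It is computed from the volume of a polyhedral set. Since $\gamma_j$ is Lipschitz,
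$$
\sum_Q|Q|\,|h_{jQ}-\gamma_j(\theta_Q)|\lesssim\delta'. \tag{4.1}
$$
Solve the linear program in the vectors $a_{jQ}\in\mathbb R^d$ that minimizes
$$
\sum_j\omega_j\sum_Q|Q|\,|a_{jQ}^\top\theta_Q-h_{jQ}|
$$
subject to
$$
\|a_{jQ}\|_1\le1,\qquad a_{j'Q'}^\top\theta_Q\le a_{jQ}^\top\theta_Q\quad\text{for all }j'\ge j\text{ and all }Q,Q'.
$$
Subgradients of $\gamma_j$ at $\theta_Q$ are feasible, because $\gamma_{j'}\le\gamma_j$ for $j'\ge j$. By (4.1), the optimum is $\lesssim\delta'$.

From an optimal solution, form
$$
\hat\gamma_j(x)=\max\Bigl\{\|x\|_\infty/D,\ \max_{j'\ge j,\,Q}a_{j'Q}^\top x\Bigr\}.
$$
These are $1$-Lipschitz gauges, nonincreasing in $j$, and $\hat\gamma_j(\theta_Q)=\max\{1/D,a_{jQ}^\top\theta_Q\}$. Since $\gamma_j\ge1/D$ on $\partial B$, it follows that $\sum_j\omega_j\|\hat\gamma_j-\gamma_j\|_{L^1(\partial B)}\lesssim\delta'$. By (3.1), the nested polytopes $P_j=K\cap T^{-1}\{\hat\gamma_j\le1\}$ satisfy $\sum_j\omega_j|P_j\triangle E_j|\lesssim\delta$.

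Among all runs, return one minimizing $\sum_j\omega_j|P_j\triangle A_j|$. The triangle inequality gives the error bound. The size bound holds because the data of the linear program were rounded. ∎

## 5 Summary of main results

In this section constants depend on $d$ and $\lambda$.

**Theorem 5.1 (Random comparisons).** In the passive model, for every $n\ge1$,
$$
\inf_{\hat f}\ \sup_{f\in\mathcal F,\ \eta}\ \mathbb E\operatorname{err}(\hat f,f)\asymp n^{-2/(d+3)} ,
$$
where the infimum is over all estimators based on $n$ comparisons. The upper bound is attained by an algorithm that runs in time polynomial in $n$ and returns a finite-probe function.

**Theorem 5.2 (Adaptive comparisons).** In the active model, for all small $\varepsilon$, the least number of comparisons that guarantees $\operatorname{err}(\hat f,f)\le\varepsilon$ with probability at least $9/10$, for every $f\in\mathcal F$ and $\eta$, is of order
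$$
\varepsilon^{-(d+1)/2}.
$$
The upper bound is attained by an algorithm that runs in time polynomial in $1/\varepsilon$ and returns a finite-probe function.

Both lower bounds remain valid when the answers are noiseless and $f$ is smooth, convex and strictly monotone in each coordinate.

## 6 Partitions adapted to a polytope

A set $C\subset K$ *crosses* a cell if the cell meets both $C$ and $K\setminus C$. A partition of $K$ *resolves $C$ up to $\alpha$* if the cells crossed by $C$ have total volume at most $\alpha$. Put
$$
\nu=\frac{k}{k+2}.
$$

### 6.1 Preliminary bounds

We use one standard fact. If a parallelepiped is divided by a regular grid into $L^d$ parts, the boundary of a convex set meets $\lesssim L^{d-1}$ of them. Indeed, after an affine map to the unit cube, those parts lie within distance $\sqrt d/L$ of the boundary, and such points of the cube have volume $\lesssim1/L$.

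Let $g:\mathbb R^k\to\mathbb R$ be convex and $1$-Lipschitz, and let $Q_0=[-1,1]^k$. For a dyadic subcube $Q$ of $Q_0$ with center $c$ and side $s$, let $3Q$ be its concentric triple. Let $\ell_Q$ be a supporting affine function of $g$ at $c$, and set
$$
\beta(Q)=\sum_{i=1}^k\bigl[g(c+2ks\,e_i)+g(c-2ks\,e_i)-2g(c)\bigr].
$$

**Lemma 6.1 (Tangent-plane errors).** We have $0\le g-\ell_Q\le\beta(Q)$ on $3Q$. For every $v>0$, the number of dyadic cubes with $|Q|\beta(Q)>v$ is $\lesssim v^{-\nu}$.

*Proof.* The function $g-\ell_Q$ is convex and nonnegative. Its values at the points $c\pm2ks\,e_i$ sum to $\beta(Q)$, and their convex hull contains $3Q$. This proves the first claim.

Fix $s$ and $i$. Along a row of cubes in direction $e_i$, the second differences telescope to $O(k)$ first differences, each at most $2ks$ in absolute value. There are $(2/s)^{k-1}$ rows, so
$$
\sum_{Q\text{ of side }s}|Q|\beta(Q)\lesssim s^2 .
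$$
The required count is therefore $\lesssim\sum_{s\text{ dyadic}}\min\{s^{-k},s^2/v\}\lesssim v^{-\nu}$. ∎

### 6.2 Simultaneous resolution of nearby convex sets

**Proposition 6.2 (Adapted partition).** There is $\Lambda=\Lambda(d)\ge1$ with the following property. Let $A\subset K$ be a polytope, let $0<w\le|A|/\Lambda$, and let $L\ge1$ be an integer. Let $\mathcal C$ be the family of all convex $C\subset K$ with $|A\triangle C|\le w$. In time polynomial in $L$, $1/w$ and the size of $A$, we can compute a partition of $K$ into polyhedral cells such that:

1. every $C\in\mathcal C$ is resolved up to $O(w/L)$;
2. there are $\lesssim L^d(L/w)^{k/2}$ cells;
3. for every $v>0$, the number of cells of volume greater than $v$ is $\lesssim L^dv^{-\nu}$.

We can also compute a parallelepiped of volume $\lesssim|A|$ containing every $C\in\mathcal C$.

*Proof.* **Step 1: Coordinates.** By Lemma 3.4, compute $T$ with $B\subset TA\subset DB$. Put $w'=w|\det T|\ge w$. Then $w'\le(2D)^d/\Lambda<4^{-d}$ if $\Lambda$ is large. Thus $\frac12B\subset TC\subset2DB$ for every $C\in\mathcal C$, and $T^{-1}(2DB)$ is the required parallelepiped.

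We partition the image space, and at the end pull the cells back and intersect them with $K$. The sets $\{\|x\|_\infty<\frac12\}$ and $\{\|x\|_\infty>2D\}$ are two cells, and they are never crossed. On the remaining region $z\in[1/(2D),2]$, so volumes in $x$ and in $(\theta,z)$ are comparable.

Treat the $2d$ facets of $B$ separately, assigning shared boundaries arbitrarily. Write one facet as $\{(u,1):u\in Q_0\}$. The function $g(u)=\gamma_{TA}(u,1)$ is max-affine and $1$-Lipschitz on $\mathbb R^k$, so Lemma 6.1 applies.

**Step 2: Blocks.** For $h\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_h$ consist of the maximal dyadic cubes with $\beta(Q)\le h/4$. For $Q\in\mathcal Q_h$, define two blocks
$$
H^\pm(Q,h)=\{(u,z):u\in Q,\ h<\pm(z-g(u))\le2h\}.
$$
The blocks are connected, polyhedral and pairwise disjoint. We claim that
$$
\#\{(Q,h):Q\in\mathcal Q_h,\ h|Q|\ge v\}\lesssim v^{-\nu}\qquad(v>0). \tag{6.1}
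$$
First count pairs with $v\le h|Q|<2v$. Each $Q$ occurs at most once. The root can occur only if $v\le2^k$. For any other $Q$, maximality implies that its parent $Q'$ satisfies $|Q'|\beta(Q')>v/4$. By Lemma 6.1 there are $\lesssim v^{-\nu}$ such pairs. Summing over $v,2v,4v,\dots$ proves (6.1).

Set $v_0=(w/L)^{(k+2)/2}$, and keep only the blocks with $h|Q|\ge v_0$. Each lies in the parallelepiped
$$
\{u\in Q,\ |z-\ell_Q(u)|\le3h\}.
$$
Divide this parallelepiped into $L^d$ parts, and take their intersections with the block as cells. All points over the facet that lie in no kept block form one *remainder cell*.

Claims 2 and 3 now follow from (6.1). Here we use that $T^{-1}$ does not increase volumes, that only $O(1)$ cells lie outside blocks, and that claim 3 is vacuous for $v\ge1$.

**Step 3: The remainder is small.** The maximal dyadic cubes with $|Q|\beta(Q)\le v_0$ tile $Q_0$. Applying Lemma 6.1 to their parents shows that there are $\lesssim v_0^{-\nu}$ of them.

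Let $Q$ be one of these cubes, and let $h\ge4v_0/|Q|$. Then $\beta(Q)\le h/4$, so $Q$ lies in a cube of $\mathcal Q_h$ whose blocks are kept. Thus every remainder point above $Q$ satisfies $|z-g(u)|\le8v_0/|Q|$. The remainder has volume
$$
\lesssim v_0^{1-\nu}=w/L\le w'/L .
$$

**Step 4: Crossed blocks have small total volume.** Fix $C\in\mathcal C$. Put $\tilde g(u)=\gamma_{TC}(u,1)$ and $e=\tilde g-g$. By (3.1) and homogeneity, $\int_{3Q_0}|e|\lesssim w'$. Let
$$
O_h=\{u\in3Q_0:|e(u)|\ge h/8\}.
$$
Suppose that a cell in $H^\pm(Q,h)$ is crossed. The block is connected, so it meets the graph of $\tilde g$. Hence $|e(u_0)|>h$ for some $u_0\in Q$. We show that
$$
|O_h\cap3Q|\ge|Q|/2. \tag{6.2}
$$
The function $\psi=\tilde g-\ell_Q$ is convex, and $\psi-h/4\le e\le\psi$ on $3Q$. Let $s$ be the side of $Q$, and let $y$ range over $[-s,s]^k$.

- If $e(u_0)>h$, then $\psi>h$ at one of the points $u_0\pm y$. That point belongs to $O_h$.
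- If $e(u_0)<-h$, then $\psi(u_0)<-3h/4$. Either $\psi(u_0+y)>h/2$, or convexity gives $\psi(u_0+y/2)\le-h/8$. Thus one of $u_0+y$ and $u_0+y/2$ belongs to $O_h$.

In both cases, integration over $y$ gives $(1+2^k)|O_h\cap3Q|\ge2^k|Q|$, which implies (6.2).

For fixed $h$, the cubes of $\mathcal Q_h$ are disjoint. The Vitali covering lemma, applied to their triples, shows that those satisfying (6.2) have total volume $\lesssim|O_h|$. Hence the blocks containing a crossed cell satisfy
$$
\sum h|Q|\lesssim\sum_hh|O_h|\lesssim\int_{3Q_0}|e|\lesssim w'.
$$

**Step 5: Conclusion.** A crossed cell in a block lies in a grid part that meets the graph of the convex function $\tilde g$. By the grid fact, these parts have volume $\lesssim h|Q|/L$ for each block. Steps 3 and 4 therefore bound the total crossed volume by $O(w'/L)$. Applying $T^{-1}$ proves claim 1. ∎

## 7 Upper bounds

In this section constants may also depend on $\lambda$. By decreasing $\lambda$, assume that $1/\lambda$ is an integer.

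### 7.1 One round of refinement

For $\delta\in\{1,\frac12,\frac14,\dots\}$, consider the invariant

> $\mathsf H(\delta)$: we know polytopes $P_t\subset K$ with $|P_t\triangle C_t|\le\delta$ for all $t\in\delta\mathbb Z\cap(0,1]$.

It holds for $\delta=1$ with $P_1=K$. Given $\mathsf H(\delta)$, define $P_t$ for the other $t\in(0,1]$ by rounding $t$ up to a multiple of $\delta$, and put $P_0=\emptyset$. Then $|P_t\triangle C_t|\le2\delta$ for all $t\in[0,1]$.

Put $w=20\delta/\lambda$ and $\zeta=1/J$, where the integer $J=J(d,\lambda)$ is fixed in Lemma 7.1. For each $t\in\frac\delta2\mathbb Z\cap(0,1]$, perform the following four steps.

**Step A: Partition.** We construct a partition $\Pi$ that resolves every $C_s$ with $|s-t|\le w$ up to $\zeta^2\delta$.

If $t\ge3\Lambda w$, then $|P_t|\ge2\Lambda w$ and $|P_t\triangle C_s|\le2w$. Apply Proposition 6.2 to $P_t$, with distance $2w$ and a large constant $L$.

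If $t<3\Lambda w$, all these sets lie in $C_{t'}$, where $t'=4\Lambda w$. We know a parallelepiped of volume $O(w)$ containing $C_{t'}$. It is $K$ when $t'\ge1$, and otherwise it is given by Proposition 6.2 applied to $P_{t'}$. Divide it into $L^d$ parts, for a large constant $L$, intersect these with $K$, and add the rest of $K$ as one cell. The grid fact gives the required resolution.

In both cases, with constants depending also on $J$,
$$
m:=\#\Pi\lesssim\delta^{-k/2},\qquad \#\{\pi\in\Pi:|\pi|>v\}\lesssim v^{-\nu}\quad(v>0). \tag{7.1}
$$

**Step B: Vote.** For $s\in\{t-w,t\}$ we construct a union of cells $V_s$. Put $V_s=\emptyset$ if $s<0$, and $V_s=K$ if $s+w>1$. Otherwise, use the reference set $R_s=P_{s+w}\setminus P_s$.

This set differs from $C_{s+w}\setminus C_s$ in volume at most $4\delta$. Hence $|R_s|\ge16\delta/\lambda$, and at most a fraction $\lambda/4$ of $R_s$ lies outside $C_{s+w}\setminus C_s$. Since $\lambda(1-\lambda/4)-\lambda/4\ge\lambda/2$,
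$$
\frac1{|R_s|}\int_{R_s}\eta(x,x')\,dx'\ \begin{cases}\ge\lambda/2,&x\in C_s,\\ \le-\lambda/2,&x\notin C_{s+w}.\end{cases} \tag{7.2}
$$
For each cell $\pi$, add the answers to comparisons drawn from $\pi\times R_s$. Let $V_s$ be the union of the cells with positive sum. The sampling schemes are given in Sections 7.3 and 7.4. They will ensure the following event.

> $\mathsf E_1$: in each vote, the rejected cells contained in $C_s$ have total volume at most $\zeta\delta$, and so do the accepted cells disjoint from $C_{s+w}$.

**Step C: Sort the shell.** Put $W=V_t\setminus V_{t-w}$. Let $\mathcal M$ be the set of matrices $M\in[-1,1]^{\Pi\times\Pi}$ of the form
$$
M(\pi,\pi')=\langle p_\pi,q_{\pi'}\rangle,\qquad\|p_\pi\|^2,\ \|q_{\pi'}\|^2\le J+1 .
$$
View these matrices as functions on $K^2$, and put $\Phi(M)=\iint_{W^2}\eta M$. If $|W|<\zeta\delta$, set $\hat M=0$. Otherwise, use fresh comparisons from $W^2$, and let $\hat M\in\mathcal M$ maximize the empirical mean of $YM(X,X')$ up to an additive error $\zeta$.

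This is a semidefinite program in the Gram matrix. Its feasible set is bounded and contains a ball around the identity, so the computation takes polynomial time. The second required event is

> $\mathsf E_2$: $\ \Phi(\hat M)\ge\max_{M\in\mathcal M}\Phi(M)-45\zeta w^2$.

It holds automatically when $|W|<\zeta\delta$.

**Step D: Threshold and fit.** Set
$$
\tilde r(x)=|V_{t-w}|+\int_W\frac{1-\hat M(x,x')}2\,dx',\qquad
A_t=V_{t-w}\cup\{x\in W:\tilde r(x)\le t\}.
$$
The set $A_t$ is a union of cells. Apply Proposition 4.2 to this single set, with accuracy parameter $\delta/(2c_1)$. The result is the polytope at level $t$ for the next round.

**Lemma 7.1 (Halving the error).** There is $J=J(d,\lambda)$ with the following property. If $\mathsf H(\delta)$ holds, and $\mathsf E_1,\mathsf E_2$ hold for every $t$, then the new polytopes satisfy $\mathsf H(\delta/2)$.

*Proof.* Implicit constants in this proof depend only on $\lambda$, and not on $J$. By $\mathsf E_1$ and the resolution of $\Pi$,
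$$
|C_s\setminus V_s|\le2\zeta\delta,\qquad|V_s\setminus C_{s+w}|\le2\zeta\delta\qquad(s=t-w,\ t). \tag{7.3}
$$
These bounds also hold when no vote is taken. Thus $r\in(t-w,t+w]$ on $W$ outside a set of volume $4\zeta\delta$. In particular $|W|\le3w$.

*A feasible approximation to the true order.* Let $s_j=t-w+2wj/J$ for $1\le j\le J$, and put $\rho(x)=\#\{j:r(x)>s_j\}$. This function is constant on each cell crossed by none of the $C_{s_j}$. The other cells have total volume at most $J\zeta^2\delta=\zeta\delta$. Redefine $\rho=0$ on them.

The matrix $M^*(\pi,\pi')=\operatorname{sign}(\rho(\pi')-\rho(\pi))$ belongs to $\mathcal M$. To see this, take $p_\pi$ to be the coordinate vector with index $\rho(\pi)$, and $q_{\pi'}=(\operatorname{sign}(\rho(\pi')-j))_{j=0}^J$.

We have $M^*(x,x')=S_f(x,x')$ unless one of the following occurs: a point lies in a crossed cell, a point has rank outside $(t-w,t+w]$, or $|r(x)-r(x')|\le2\zeta w$. Therefore
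$$
\iint_{W^2}|S_f-M^*|\lesssim\zeta\delta w+\zeta w^2\lesssim\zeta\delta^2 .
$$

*Accuracy of the relaxation.* Since $|\hat M|\le1$, we have $\eta(S_f-\hat M)=|\eta|\,|S_f-\hat M|$ almost everywhere. By $\mathsf E_2$,
$$
\lambda\iint_{W^2}|S_f-\hat M|\le\Phi(S_f)-\Phi(\hat M)\le\iint_{W^2}|S_f-M^*|+45\zeta w^2\lesssim\zeta\delta^2. \tag{7.4}
$$

*Accuracy of the threshold.* Put $A^\circ=V_{t-w}\cup(W\cap C_t)$ and $t^\circ=|A^\circ|$. By (7.3), both $|A^\circ\triangle C_t|$ and $|t^\circ-t|$ are at most $4\zeta\delta$. Define
$$
r^\circ(x)=|V_{t-w}|+|W\cap C_{r(x)}|,\qquad x\in W .
$$
This is the formula for $\tilde r$ with $S_f$ in place of $\hat M$. Hence (7.4) gives $\int_W|\tilde r-r^\circ|\lesssim\zeta\delta^2$.

Moreover, $r^\circ\le t^\circ$ on $W\cap C_t$ and $r^\circ\ge t^\circ$ on $W\setminus C_t$. Every point of $A_t\triangle A^\circ$ therefore satisfies
$$
|\tilde r-r^\circ|>\sqrt\zeta\,\delta\qquad\text{or}\qquad|r^\circ-t^\circ|\le5\sqrt\zeta\,\delta .
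$$
The first set has volume $\lesssim\sqrt\zeta\,\delta$ by Markov's inequality. The second has volume at most $10\sqrt\zeta\,\delta$, because $r^\circ$ maps Lebesgue measure on $W$ to Lebesgue measure on an interval.

Thus $|A_t\triangle C_t|\lesssim\sqrt\zeta\,\delta$. Choose $J$ so that this is at most $\delta/(2c_1)$. Since $|C_t|\ge\delta/2$, Proposition 4.2 applies and gives error at most $\delta/2$. ∎

From now on $J$ and $\zeta$ are fixed constants.

**Lemma 7.2 (Samples for sorting).** There is a constant $b_0$ with the following property. Suppose that $\mathsf H(\delta)$ and $\mathsf E_1$ hold, and that Step C uses $N'\ge b_0m$ independent uniform pairs from $W^2$. Then $\mathsf E_2$ fails with probability at most $e^{-\zeta^2N'/2}$.

*Proof.* The argument is that of [19]. Let $(\pi_i,\pi_i')$ be the cells of the $i$th pair, and let $\chi_i$ be independent random signs. Grothendieck's inequality, whose constant is less than $2$, gives
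$$
\sup_{M\in\mathcal M}\Bigl|\sum_i\chi_iM(\pi_i,\pi_i')\Bigr|\le2(J+1)\max_{y,y'\in\{\pm1\}^\Pi}\sum_i\chi_i\,y_{\pi_i}y'_{\pi_i'}.
$$
The maximum is over $4^m$ sign patterns, so its expectation is $\lesssim\sqrt{mN'}$.

By symmetrization, the supremum over $\mathcal M$ of the deviation between the empirical and true means of $YM$ has expectation $\lesssim\sqrt{m/N'}$. This is at most $\zeta$ for large $b_0$. By McDiarmid's inequality, the supremum exceeds $2\zeta$ with probability at most $e^{-\zeta^2N'/2}$. Otherwise
$$
\max_{\mathcal M}\Phi-\Phi(\hat M)\le5\zeta|W|^2\le45\zeta w^2 . \qquad∎
$$

### 7.2 Assembling a convex preference

**Lemma 7.3 (Assembly).** Given $\mathsf H(\varepsilon)$ with $\varepsilon\le\frac12$, we can compute in polynomial time a finite-probe function $\hat f$ with $\operatorname{err}(\hat f,f)\lesssim\varepsilon$.

*Proof.* For each $\tau\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,\frac12\}$, consider the levels $t\in\varepsilon\mathbb Z\cap[\tau,2\tau)$. Give the first level weight $\tau+\varepsilon$ and each other level weight $\varepsilon$. The weights $\omega_t$ sum to $2\tau$. Proposition 4.2 replaces the corresponding $P_t$ by nested polytopes $P'_t$. Define
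$$
\hat r_\tau=\sum_t\omega_t\mathbf 1_{K\setminus P_t'}=\max_t\,(t+\varepsilon)\mathbf 1_{K\setminus P_t'},
$$
and define $r_\tau$ in the same way from the $C_t$. Then $\|\hat r_\tau-r_\tau\|_1\le2c_1\tau\varepsilon$. Also $|\max_\tau r_\tau-r|\le\varepsilon$ everywhere. Consequently $\hat f=\max_\tau\hat r_\tau$ satisfies
$$
\|\hat f-r\|_1\le\varepsilon+\sum_\tau2c_1\tau\varepsilon\le(1+2c_1)\varepsilon .
$$
Lemma 3.3 gives the error bound. Finally, $\hat f$ is the maximum of the functions $(t+\varepsilon)\mathbf 1\{a^\top x>b\}$ over the inequalities $a^\top x\le b$ defining the $P_t'$. It is therefore a finite-probe function. ∎

The full algorithm fixes a dyadic $\varepsilon$, runs the rounds $\delta=1,\frac12,\dots,2\varepsilon$, and applies Lemma 7.3. It performs Steps A–D at most $2/\varepsilon$ times. By the size bound in Proposition 4.2, descriptions do not accumulate across rounds, so the time is polynomial in $1/\varepsilon$ and the number of comparisons. If an earlier failure makes a step undefined, the algorithm returns a constant function.

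### 7.3 Learning from random comparisons

*Proof of the upper bound in Theorem 5.1.* Let $b$ be a large constant. In round $\delta$, use two fresh batches, each of size
$$
N_\delta=\bigl\lceil b\,\varepsilon^{-(d+3)/2}\,\varepsilon/\delta\bigr\rceil .
$$
The first serves Step B for all $t$, and the second serves Step C for all $t$. The total sample size is at most $4b\varepsilon^{-(d+3)/2}$, and
$$
N_\delta\delta^2\ge b\varepsilon^{-k/2},\qquad m\lesssim\varepsilon^{-k/2}. \tag{7.5}
$$
Condition on the earlier rounds and assume $\mathsf H(\delta)$.

Let $U\subset C_s$ be a union of cells with $|U|\ge\zeta\delta$. Put $Z=Y\mathbf 1\{X\in U,\ X'\in R_s\}$ and $p=|U||R_s|\ge\zeta\delta^2$. By (7.2), $\mathbb EZ\ge\lambda p/2$, and $\mathbb EZ^2=p$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$
\mathbb Ee^{-\lambda Z/4}\le1-\lambda^2p/16 .
$$
If every cell of $U$ is rejected, the sum of the $N_\delta$ copies of $Z$ is nonpositive. This has probability at most $\exp(-\lambda^2\zeta N_\delta\delta^2/16)$. The same bound applies to accepting a union of cells disjoint from $C_{s+w}$. A union bound gives
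$$
\mathbb P(\mathsf E_1\text{ fails})\le4\cdot2^m\exp(-\lambda^2\zeta N_\delta\delta^2/16).
$$

Now condition also on the first batch. If $|W|\ge\zeta\delta$, the second batch contains at least $\zeta^2N_\delta\delta^2/2$ pairs in $W^2$, except with probability $\exp(-\zeta^2N_\delta\delta^2/8)$. Given their number, these pairs are independent and uniform on $W^2$. For large $b$, (7.5) shows that Lemma 7.2 applies.

For large $b$, each execution of Steps A–D therefore fails with probability $\lesssim\exp(-\varepsilon^{-k/2})$. The probability of any failure is $\lesssim\varepsilon^{-1}\exp(-\varepsilon^{-k/2})\lesssim\varepsilon$. Lemmas 7.1 and 7.3 give $\mathbb E\operatorname{err}(\hat f,f)\lesssim\varepsilon$.

Choose the smallest dyadic $\varepsilon\le\frac12$ with $4b\varepsilon^{-(d+3)/2}\le n$. If there is none, $n$ is bounded by a constant and the claim is trivial. ∎

### 7.4 Learning from adaptive comparisons

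*Proof of the upper bound in Theorem 5.2.* Only the sampling changes. Let $b$ be large, and put $\kappa=\lambda^2b/8\ge8$. Implicit constants below do not depend on $b$.

In round $\delta$, put $v=\delta^{(k+2)/2}$. In Step B, for each cell $\pi$ of positive volume, ask
$$
q_\pi=\bigl\lceil b\bigl(1+\log_+(|\pi|/v)\bigr)\bigr\rceil
$$
independent uniform pairs from $\pi\times R_s$. Apply (7.1) at the volumes $v,2v,4v,\dots$ and sum. This gives $\sum_\pi q_\pi\lesssim b\delta^{-k/2}$.

By (7.2) and Hoeffding's inequality, a cell contained in $C_s$ or disjoint from $C_{s+w}$ receives the wrong vote with probability
$$
p_\pi\le e^{-\lambda^2q_\pi/8}\le e^{-\kappa}\min\{1,v/|\pi|\}^8 .
$$
These events are independent. Let $Z$ be the total volume of such wrongly voted cells. Then $\mathbb EZ\le e^{-\kappa}mv\lesssim e^{-\kappa}\delta$. Rosenthal's inequality gives
$$
\mathbb E(Z-\mathbb EZ)^8\lesssim\Bigl(\sum_\pi|\pi|^2p_\pi\Bigr)^4+\sum_\pi|\pi|^8p_\pi\lesssim e^{-\kappa}m^4v^8\lesssim e^{-\kappa}\delta^{8+2k}.
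$$
For large $b$, Markov's inequality shows that $\mathsf E_1$ fails with probability $\lesssim e^{-\kappa}\delta^2$.

In Step C, ask $\lceil b\delta^{-k/2}\rceil$ uniform pairs from $W^2$. By Lemma 7.2 and $e^{-y}\le24y^{-4}$, the event $\mathsf E_2$ fails with probability $\lesssim b^{-4}\delta^2$.

Round $\delta$ has $2/\delta$ levels. Summing over the rounds, the failure probability is $\lesssim e^{-\kappa}+b^{-4}$, which is at most $1/10$ for large $b$. The number of comparisons is
$$
\lesssim b\sum_{\delta\ge2\varepsilon}\delta^{-1-k/2}\lesssim b\,\varepsilon^{-(d+1)/2}.
$$
Apply Lemmas 7.1 and 7.3, and rescale $\varepsilon$ by a constant. ∎

## 8 Lower bounds

### 8.1 A family of smooth preferences

We use the bump construction for convex sets [6, 10] independently in many nested layers. Write $x=(u,z)\in[0,1]^k\times[0,1]$, and put
$$
g_0(u)=-\frac1{16k}\sum_{l=1}^k(1+u_l)^2\in\Bigl[-\frac14,0\Bigr],\qquad f_0(u,z)=z-g_0(u).
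$$
Fix a nonzero smooth $\Psi\ge0$, compactly supported in $(0,1)^{k+1}$, whose gradient and Hessian have norm at most $1/(16k)$.

Let $s=1/m$, where $m$ is an even integer. Use the indices
$$
m^2/4\le i<m^2,\qquad\alpha\in\{0,\dots,m/2-1\}^k .
$$
There are $\asymp s^{-(d+1)}$ pairs $(i,\alpha)$. For a vector of bits $\xi=(\xi_{i\alpha})$, define
$$
G_\xi(u,t)=t+g_0(u)+s^2\sum_{i,\alpha}\xi_{i\alpha}\,\Psi\Bigl(\frac us-\alpha,\ \frac t{s^2}-i\Bigr).
$$
The bumps have disjoint supports. Hence $\partial_tG_\xi\ge\frac12$, every $\partial_{u_l}G_\xi$ is negative, and $\nabla_u^2G_\xi$ is negative definite.

Let $f_\xi(u,z)$ be the unique $t$ with $G_\xi(u,t)=z$. This function is smooth and strictly increasing in each coordinate. Its sublevel sets $\{z\le G_\xi(u,t)\}$ are convex, so $f_\xi\in\mathcal F$.

Differentiating $f_\xi(u,G_\xi(u,t))=t$ twice in $u$ shows that $\nabla^2f_\xi$ is positive definite on the tangent spaces of its level sets. By compactness, $\nabla^2f_\xi+M\nabla f_\xi\nabla f_\xi^\top\succeq0$ on $K$ for large $M$. Thus $e^{Mf_\xi}$ is a smooth convex function that represents the same preference. In the terminology of [18], every $f_\xi$ is convex transformable.

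**Lemma 8.1 (Effect of one bit).**

1. Changing one bit of $\xi$ changes $S_{f_\xi}$ on a set of pairs of measure at most $2s^{d+3}$.
2. There are disjoint sets $D_{i\alpha}\subset K^2$, each of measure $\asymp s^{d+3}$, such that $S_{f_\xi}=2\xi_{i\alpha}-1$ on $D_{i\alpha}$ for every $\xi$.

*Proof.* The bumps vanish for $t\in s^2\mathbb Z$. Hence the layer $\{is^2\le f_\xi<(i+1)s^2\}$ does not depend on $\xi$, and it has volume $s^2$. Changing $\xi_{i\alpha}$ changes $f_\xi$ only on the part of this layer above $Q_\alpha=s\alpha+(0,s)^k$, which has volume $s^{k+2}$. A comparison can change only if one point lies in that part and the other lies in the same layer. Since $k+4=d+3$, this proves (1).

For (2), take $x'=(u',z')$ with $u'\in(\frac12,1]^k$ and $t':=f_0(x')\in(is^2,(i+1)s^2)$. Then $f_\xi(x')=t'$ for every $\xi$. Let $D_{i\alpha}$ consist of the pairs $(x,x')$ with such an $x'$, and with $x=(u,z)$ satisfying
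$$
u\in Q_\alpha,\qquad t'<f_0(x)<t'+s^2\Psi\Bigl(\frac us-\alpha,\ \frac{t'}{s^2}-i\Bigr).
$$
On this set $f_\xi(x)<t'$ if $\xi_{i\alpha}=1$, and $f_\xi(x)>t'$ otherwise. The sets are disjoint, and each has measure $2^{-k}s^{k+4}\int\Psi$. ∎

### 8.2 Random and adaptive comparisons

In both proofs the answers are noiseless, which is permitted for every $\lambda$.

*Proof of the lower bound in Theorem 5.1.* We use Assouad's argument. Choose $s\asymp n^{-1/(d+3)}$ with $2ns^{d+3}\le\frac12$. Let $\xi,\xi'$ differ only at $(i,\alpha)$. Run an estimator on both with the same pairs and the same internal randomness.

By Lemma 8.1(1), all the answers coincide with probability at least $\frac12$. The common output then errs, at each pair of $D_{i\alpha}$, for at least one of $\xi$ and $\xi'$. Averaging over uniform $\xi$ and summing over the disjoint sets gives
$$
\sup_\xi\mathbb E\operatorname{err}(\hat f,f_\xi)\ge\frac14\sum_{i,\alpha}|D_{i\alpha}|\gtrsim s^2\asymp n^{-2/(d+3)}. \qquad∎
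$$

*Proof of the lower bound in Theorem 5.2.* By the Gilbert–Varshamov bound, there are at least $\exp(cs^{-(d+1)})$ vectors $\xi$ that pairwise differ in a fixed fraction of their bits. By Lemma 8.1(2), the corresponding preferences are at pairwise distance at least $c's^2$. Here $c,c'>0$ depend only on $d$. Choose $s\asymp\sqrt\varepsilon$ with $c's^2>2\varepsilon$.

Once its internal randomness is fixed, an algorithm making at most $N$ comparisons has at most $2^N$ possible outputs. Since $\operatorname{err}$ satisfies the triangle inequality, each output is within $\varepsilon$ of at most one member of the family. The average success probability is therefore at most $2^N\exp(-cs^{-(d+1)})$. Success probability $9/10$ requires $N\gtrsim\varepsilon^{-(d+1)/2}$. ∎

## 9 Conclusion

Under bounded noise, learning a convex preference in dimension $d\ge2$ takes order $\varepsilon^{-(d+3)/2}$ random comparisons or $\varepsilon^{-(d+1)/2}$ adaptive ones. In fixed dimension, requiring polynomial running time and a convex output costs only a constant factor. The mechanism is that a coarse max-affine description of one contour determines a small partition on which all nearby contours can be refined.

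The results concern a fixed dimension, a known uniform design and a fixed noise margin. We have not determined the optimal dependence on $d$ or $\lambda$. The analysis also does not cover noise whose margin vanishes as two alternatives approach indifference.
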